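# LEAST-SQUARES PARALLEL FACTOR ANALYSIS IS NP-HARD FOR FIVE COMMUTING SLICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the rank-$R$ approximation of $(R\times R\times 5)$ tensors whose first slice is the identity and whose other slices commute and are already upper triangular. We prove that it is NP-hard to tell whether the optimal residual is zero or at least an inverse polynomial in $R$, over the real or the complex field. It follows that approximate simultaneous diagonalizability of four commuting matrices, and smoothability of finite algebras in four variables, are NP-hard to decide.

## 1. INTRODUCTION

The Parallel Factor model (PARAFAC) writes an $(I_1\times I_2\times I_3)$ tensor as a sum of $R$ rank-1 terms,

$$\mathcal A=\sum_{r=1}^R U_r^{(1)}\circ U_r^{(2)}\circ U_r^{(3)}.$$

In terms of the matrix slices of $\mathcal A$, it reads

$$\mathbf A_k=\mathbf U^{(1)}\,\mathbf D_k\,\mathbf U^{(2)T},\qquad \mathbf D_k\text{ diagonal},\quad 1\le k\le I_3. \tag{1}$$

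Following De Lathauwer [1], we speak of *Case 1* when $\mathbf U^{(1)}$ and $\mathbf U^{(2)}$ have full column rank and no two vectors $U^{(3)}_r$ are collinear. This is regarded as the easy case, and more general problems are solved by reduction to it. Exact data require only an eigenvalue decomposition [2]. For noisy data, one may first compute a Simultaneous Generalized Schur Decomposition (SGSD) and then extract the factors from the triangular slices [1, 3].

The aim of this approach is to remain reliable on ill-conditioned problems. However, the available error bounds depend on the conditioning of the factors [4], and pencil-based algorithms can be unstable [5]. One would like an efficient algorithm whose residual is always comparable to

$$e_{\mathbb F}(\mathcal A)=\inf\{\|\mathcal A-\hat{\mathcal A}\|:\ \hat{\mathcal A}\text{ has rank at most }R\text{ over }\mathbb F\},\qquad \mathbb F=\mathbb R,\mathbb C,$$

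however ill-conditioned the factors are. Here the norm is the Frobenius norm, and the infimum need not be attained [6]. We show that no such algorithm exists unless P = NP, even with five slices and an exact SGSD in hand.

**Theorem 1** *There is an integer $\gamma>0$ with the following property. Consider rational $(R\times R\times5)$ tensors $\mathcal A$ with slices $\mathbf I,\mathbf X_1,\dots,\mathbf X_4$, where the $\mathbf X_b$ commute, are strictly upper triangular and have spectral norm at most 2. It is NP-hard to distinguish between the following situations:*

*(a) $\mathcal A$ is a limit of real Case 1 tensors of rank $R$, so that $e_{\mathbb R}(\mathcal A)=e_{\mathbb C}(\mathcal A)=0$;*

*(b) $e_{\mathbb R}(\mathcal A)\ge e_{\mathbb C}(\mathcal A)\ge R^{-\gamma}$.*

Appending zero slices gives the same result for every fixed $I_3\ge5$. A tuple of matrices is *approximately simultaneously diagonalizable* (ASD) over $\mathbb F$ if it is a limit of tuples that are simultaneously diagonalizable by similarity over $\mathbb F$ [7].

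**Corollary 2** *Unless P = NP, the following hold for $\mathbb F=\mathbb R$ and for $\mathbb F=\mathbb C$.*

1. *No algorithm running in time polynomial in the input length and $1/\varepsilon$ returns, for all tensors of the form in Theorem 1, an $R$-term model over $\mathbb F$ with residual at most $\Lambda\, e_{\mathbb F}(\mathcal A)+\varepsilon$. The finite factor $\Lambda$ may depend arbitrarily on $\mathcal A$.*
2. *There is no polynomial-time test of whether four commuting rational matrices are ASD over $\mathbb F$.*
3. *There is no polynomial-time test of whether a finite-dimensional quotient of $\mathbb C[x_1,x_2,y_1,y_2]$, given by rational multiplication matrices, is smoothable, i.e., a limit of algebras of distinct points.*

Computing tensor rank and best rank-1 approximation is known to be NP-hard when all three dimensions grow [8, 9]. Hardness of rank does not by itself say anything about limits of low-rank tensors. A hardness result that does concern limits was obtained in [10] for border completion rank. The relation between minimal border rank and the ASD property is discussed in [11, 12]. In [13], smoothability in a growing number of variables is used to estimate border rank. We know of no earlier hardness result for a bounded number of commuting matrices or variables.

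Several ideas in our proof come from algebraic geometry. Ruling out a smoothing by means of degree-lowering deformations is due to Iarrobino and Emsalem [14] and Jelisiejew [15]. Szachniewicz [16] used quadratic obstructions for this purpose. Satriano and Staal [17] studied ideals containing $(x_1,x_2)^{n_1}+(y_1,y_2)^{n_2}$, together with a quadric and socle elements. Our smoothings use the intersection points of lines, as in the interpolation lattices of Chung and Yao [18]. What we add is a way to make socle relations enforce a prescribed configuration of lines, including "either/or" incidences, and a proof that this is stable with only polynomial loss.

Section 2 recalls why zero residual is easy to recognize for three slices. Section 3 associates a five-slice tensor with a weighted graph. Sections 4 and 5 establish (a) and (b), respectively.

## 2. AT MOST THREE SLICES

Let $\mathcal A$ have slices $\mathbf I,\mathbf X_1,\mathbf X_2,\dots$, and let $\hat{\mathcal A}$ be a nearby tensor of rank at most $R$. Its first slice is invertible. By (1), the matrices

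$$\hat{\mathbf A}_{b+1}\hat{\mathbf A}_1^{-1}=\mathbf U^{(1)}\,\mathbf D_{b+1}\mathbf D_1^{-1}\,(\mathbf U^{(1)})^{-1} \tag{2}$$

are simultaneously diagonalizable, and they are close to the $\mathbf X_b$. Conversely, a simultaneously diagonalizable tuple can be perturbed to have distinct joint eigenvalues, and then it defines a Case 1 tensor. Hence three statements are equivalent: $e_{\mathbb F}(\mathcal A)=0$; the $\mathbf X_b$ are ASD over $\mathbb F$; and $\mathcal A$ is a limit of Case 1 tensors over $\mathbb F$.

Two complex commuting matrices are always ASD [19]. We will need the real version.

**Lemma 3** *Two real commuting matrices $\mathbf X,\mathbf Y$ with real spectra are ASD over $\mathbb R$.*

*Proof.* We use induction on the size. If either matrix has two distinct eigenvalues, split along its generalized eigenspaces. Otherwise we may assume that both are nilpotent. If $\mathbf X$ is a single Jordan block, then $\mathbf Y$ is a polynomial in $\mathbf X$, and it suffices to perturb $\mathbf X$.

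In the remaining case, the centralizer of $\mathbf X$ modulo its radical is a product of full real matrix algebras whose sizes add up to at least 2. In suitable bases the image of $\mathbf Y$ is strictly triangular. Let $\mathbf E$ be an element of the centralizer that maps to a diagonal matrix unit. Then $\mathbf Y+\varepsilon\mathbf E$ commutes with $\mathbf X$ and has spectrum $\{0,\varepsilon\}$, so we can split. ∎

For three slices, the first being the identity, zero residual is thus decided by one commutator and, over $\mathbb R$, a test for real spectra.

## 3. FIVE SLICES: THE CONSTRUCTION

Consider a graph with positive integer edge lengths $a(vv')$. Call it *realizable* if there is a real function $h$ on its vertices such that $|h(v)-h(v')|=a(vv')$ for every edge. Saxe [20] proved that deciding realizability is NP-hard even when the lengths are written in unary. We may assume that the graph has an edge and no loops. We may also assume that it is connected, by identifying one vertex from each component.

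### 3.1. A system of lines

We introduce $n$ lines in the plane. Their directions will be fixed and their positions unknown. Two of them, $\alpha$ and $\beta$, are the horizontal and vertical *axes*. Orient the edges, and give each edge $vv'$ three lines $k_1,k_2,k_3$ of its own. Form the following sets of lines, called *bundles*.

* *Type 1.* For each vertex $v$, a bundle $C_v$. It contains $k_1$ for each edge leaving $v$, and $k_3$ for each edge entering $v$.
* *Type 2.* For each edge, a bundle containing $k_2$ and $k_3$.
* *Type 3.* For each edge, a bundle containing $k_1$ and $k_2$.

Each bundle also receives at least 13 *auxiliary* lines that belong to no other bundle. We add enough of these to make $n$ even and larger than the sum of all edge lengths. Bundles of the same type are disjoint.

The tensor will encode the following condition on the positions:

**(C)** *The lines of each bundle pass through a common point. This point lies on $\alpha$ for type 1, on $\beta$ for type 2, and on $\alpha$ or $\beta$ for type 3.*

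Fix one edge $vv'$ and choose three disjoint *marked pairs*, each consisting of an auxiliary line of $C_v$ and one of $C_{v'}$. Number the lines by $\mathbb Z/n$ so that the two axes and the six marked lines are at mutual cyclic distance at least 4.

Independently of this numbering, assign the nominal angles $\pi j/n$, $0\le j<n$, bijectively to the lines. The axes receive $0$ and $\pi/2$, the three lines of an edge receive consecutive angles, and the two lines of a marked pair receive angles on opposite sides of $\pi/2$. There is room for this because most lines are auxiliary.

Give each auxiliary line a rational slope with $O(\log n)$ bits whose angle is within $n^{-2}$ of the nominal one. For an edge of length $a$, choose such a slope $\theta$ for the middle one of its three angles, and set

$$\theta_{k_1}=\theta,\qquad \theta_{k_2}=\omega^{2a}\theta,\qquad \theta_{k_3}=\omega^{a}\theta,\qquad \omega=1+n^{-4}. \tag{3}$$

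Define $t_\alpha=(1,0)$, $t_\beta=(0,-1)$, and $t_i=(1,\theta_i)$ for the other lines. Put

$$\ell_i(x)=t_{i1}x_2-t_{i2}x_1 .$$

Thus $\ell_\alpha=x_2$, $\ell_\beta=x_1$ and $\ell_i(t_j)=-\ell_j(t_i)$. A position of line $i$ is an equation $\ell_i=c_i$.

Suppose that $c_\alpha=c_\beta=0$. Any other line $i$ meets the horizontal axis at $\xi_i=-c_i/\theta_i$ and the vertical axis at $-\theta_i\xi_i$. For an edge, condition (C) says that

$$\xi_{k_3}=\omega^{a}\xi_{k_2},\qquad\text{and}\qquad \xi_{k_2}=\xi_{k_1}\ \text{ or }\ \xi_{k_2}=\omega^{-2a}\xi_{k_1}. \tag{4}$$

If $\xi_v$ denotes the common intercept of $C_v$, this gives $\xi_{v'}=\omega^{\pm a}\xi_v$, which is the realization problem in multiplicative form.

From now on, $A\lesssim B$ means $A\le n^{O(1)}B$, with an absolute constant in the exponent. By construction, $|\theta_i|^{\pm1}\lesssim1$, and $|\ell_i(t_j)|^{\pm1}\lesssim 1$ for $i\ne j$.

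### 3.2. Binary forms as vectors

Let $S=\mathbb C[x_1,x_2,y_1,y_2]$. By *monomials* we mean monomials in the variables $z=x_1+\mathrm ix_2$, $\bar z=x_1-\mathrm ix_2$ and $y_1\pm\mathrm iy_2$. We give $S$ the inner product in which these monomials are orthonormal. It takes rational values on rational polynomials. For estimates we use the sum $\|f\|$ of the absolute values of the coefficients. In degrees $O(n)$, the two norms agree up to a factor $n^{O(1)}$.

Put $d=n-2$ and $g_i=\prod_{j\ne i}\ell_j$. For a form $f$ in $x_1,x_2$, define $\operatorname{res}f\in\mathbb C^n$ by

$$(\operatorname{res}f)_i=f(t_i)/g_i(t_i).$$

We have $\operatorname{res}g_i=\mathbf e_i$, the $i$th unit vector, so res is bijective in degree $d+1$. The form $\prod_{k\ne i,j}\ell_k$ is mapped to a nonzero multiple of $\mathbf e_i-\mathbf e_j$. Hence res maps the forms of degree $d$ bijectively onto the vectors with zero sum. Moreover,

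$$\operatorname{res}(x_bf)=\mathbf\Theta_b\operatorname{res}f,\qquad \mathbf\Theta_b=\operatorname{diag}_i(t_{ib}),\quad b=1,2. \tag{5}$$

**Lemma 4** *There is a number $\Gamma>0$ such that $\|f\|\lesssim\Gamma\|\operatorname{res}f\|\lesssim\|f\|$ for all binary forms of degree $d$ or $d+1$.*

*Proof.* Let $\varphi_j$ be the angle of line $j$, and put $G_i(\varphi)=\prod_{j\ne i}2|\sin(\varphi-\varphi_j)|$. Given $\varphi$, consider the nominal angle nearest to it, modulo $\pi$. If the nominal angle of line $j$ is $s\ge8$ steps away, then the $j$th factor equals $2\sin(\pi s/n)$ up to a relative error of at most $4/s$. There are at most 15 other factors. Each is at most 2, and each is at least $n^{-O(1)}$ when $\varphi=\varphi_i$. Since $\prod_{s=1}^{n-1}2\sin(\pi s/n)=n$, we obtain

$$\max_\varphi G_i(\varphi)\lesssim1\lesssim G_i(\varphi_i).$$

On the unit circle, $|g_i|=\Gamma G_i/|t_i|$ with $\Gamma=2^{1-n}\prod_j|t_j|$. For $f$ of degree $d+1$, the maximum of $|f|$ on that circle lies between $\|f\|/n$ and $\|f\|$. Both bounds now follow from the definition of res and from $f=\sum_i(\operatorname{res}f)_i\,g_i$. For degree $d$, apply this to $zf$ and use (5). ∎

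Applying res in $x$ and in $y$, we identify forms of bidegree $(d,d)$ with $(n\times n)$ matrices having zero row and column sums. By Lemma 4, this identification has condition number $n^{O(1)}$.

### 3.3. A space spanned by rank-1 matrices

For a bundle $C$, put $U_C^\alpha=\sum_{i\in C}(\mathbf e_i-\mathbf e_\alpha)$, and define $U_C^\beta$ likewise. Let

$$\begin{aligned}
W_1&=\operatorname{span}\{U^\alpha_C: C\text{ of type 1}\},\\
W_2&=\operatorname{span}\{U^\beta_C: C\text{ of type 2}\},\\
W_3&=\operatorname{span}\{U^\alpha_C: C\text{ of type 3}\}+\operatorname{span}\{\mathbf e_\alpha-\mathbf e_\beta\}.
\end{aligned}$$

Let $\delta_i=\mathbf e_i-\mathbf e_{i+1}$, and let $m_1,m_2,m_3$ be the vectors $\mathbf e_i-\mathbf e_{i'}$ of the three marked pairs $\{i,i'\}$. Define $K$ as the space of matrices

$$\kappa=\sum_{i}\lambda_i\,\delta_i\delta_i^T+\sum_{j=1}^3\big(u_j\,m_j^T+m_j\,u_j'^{\,T}\big),\qquad u_j,u_j'\in W_j. \tag{6}$$

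This space is closed under transposition. Row $i$ of $\kappa$, written as a vector, is

$$\lambda_i\delta_i-\lambda_{i-1}\delta_{i-1}+\sum_j (u_j)_i\,m_j+\sum_j(m_j)_i\,u_j' . \tag{7}$$

The last sum has at most one nonzero term.

**Lemma 5** *Any three distinct vectors $\delta_i$, the vectors $m_1,m_2,m_3$, and any one space $W_j$ form a direct sum. The associated projections have norm $\lesssim1$.*

*Proof.* The six vectors occupy at most 12 positions. Every bundle has a line outside these positions, and its coefficient can be read off there. After subtracting the bundle terms, we are left with a combination of differences of unit vectors along three edges of the cycle $\mathbb Z/n$ and at most four disjoint chords, namely the marked pairs and $\{\alpha,\beta\}$. These edges form a forest, because the endpoints of the chords are at mutual distance at least 4. The remaining coefficients are found by removing leaves one at a time. ∎

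In particular, the representation (6) is unique. We regard its coefficients as linear functionals on $K$. By (7) and Lemma 5, the following functionals can be *read from row $i$*, by maps of norm $\lesssim1$:

* $\lambda_{i-1}$ and $\lambda_i$;
* $(u_j)_i$, for $j=1,2,3$;
* all entries of $u'_j$, if $i$ belongs to the $j$th marked pair.

### 3.4. The tensor

Regard $K$ as a space of forms of bidegree $(d,d)$, and define the ideal

$$\mathcal I=(x_1,x_2)^{d+1}+(y_1,y_2)^{d+1}+K. \tag{8}$$

Let $N$ be the space of polynomials of degree at most $d$ in $x$ and at most $d$ in $y$. Let $B$ be the orthogonal complement of $K$ in $N$. Then $S=\mathcal I\oplus B$ is an orthogonal sum of graded spaces. Put $R=\dim B$, so that $n\le R\le n^4$.

Let $\mathbf X_1,\dots,\mathbf X_4$ represent multiplication by $x_1,x_2,y_1,y_2$ on $B\cong S/\mathcal I$. We use a rational orthogonal homogeneous basis, with lengths in $[1,2]$, ordered by decreasing degree. It is found in polynomial time by Gram–Schmidt orthogonalization and scaling. The $\mathbf X_b$ commute and are strictly upper triangular. The operators $\mathbf X_1\pm\mathrm i\mathbf X_2$ and $\mathbf X_3\pm\mathrm i\mathbf X_4$ are compressions of isometries, hence contractions of $B$. Therefore each matrix $\mathbf X_b$ has spectral norm at most 2.

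Our tensor $\mathcal A$ has the slices $\mathbf I,\mathbf X_1,\dots,\mathbf X_4$.

## 4. REALIZABLE GRAPHS: ZERO RESIDUAL

In this section we work over $\mathbb R$, and we call an algebra ASD if its four multiplication matrices are.

For a set $P$ of at least two lines, let $\mathcal O_P=\mathbb R[x_1,x_2]/(x_1,x_2)^{|P|-1}$. It has dimension $\binom{|P|}2$. For a zero-sum vector $u$ supported in $P$, let $f_P(u)$ be the form of degree $|P|-2$ that corresponds to $u$ when res is defined using only the lines in $P$. If $u$ is supported in $P'\subset P$, then

$$f_P(u)=f_{P'}(u)\prod_{i\in P\setminus P'}\ell_i. \tag{9}$$

Let $\mathcal F$ be a linearly independent family of matrices $uw^T$, where $u$ and $w$ have zero sum and are supported in $P$ and $Q$, respectively. Let $\mathcal O(P,Q,\mathcal F)$ be the quotient of $\mathcal O_P\otimes\mathcal O_Q$ by the elements $f_P(u)\otimes f_Q(w)$. The second factor is written in the variables $y$.

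**Lemma 6** *Place the lines of $P$ at real positions $\ell_i=c_i$ such that, for each $uw^T\in\mathcal F$, the lines in the support of $u$ are concurrent. For each intersection point $p$, let $P_p$ be the set of lines through $p$, and let $\mathcal F_p$ consist of the members of $\mathcal F$ with $u$ supported in $P_p$. If all $\mathcal O(P_p,Q,\mathcal F_p)$ are ASD, then so is $\mathcal O(P,Q,\mathcal F)$. The same holds with the two factors interchanged.*

*Proof.* Let $\mathcal O'$ be the quotient of $\mathbb R[x_1,x_2]$ by the polynomials $\prod_{j\in P\setminus\{i\}}(\ell_j-c_j)$, $i\in P$. Their common zeros are the intersection points. Locally at $p$, they generate the $(|P_p|-1)$th power of the maximal ideal. Thus $\mathcal O'$ is the product of the algebras $\mathcal O_{P_p}$, shifted to the points $p$. Its dimension is $\sum_p\binom{|P_p|}2=\binom{|P|}2$.

For $u$ supported in $P_p$, consider the polynomial

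$$\tilde f(u)=f_{P_p}(u)(x-p)\prod_{i\in P\setminus P_p}(\ell_i-c_i).$$

By (9), its leading form is $f_P(u)$. In the factor at $p$, it is a nonzero multiple of $f_{P_p}(u)$. In the factor at $p'\ne p$ it is zero, since at most one line passes through both points.

The quotient $\mathcal O''$ of $\mathcal O'\otimes\mathcal O_Q$ by the elements $\tilde f(u)\otimes f_Q(w)$ is therefore the product of the shifted algebras $\mathcal O(P_p,Q,\mathcal F_p)$. It is ASD, and it has the same dimension as $\mathcal O(P,Q,\mathcal F)$.

The leading forms of the relations of $\mathcal O''$ are the relations of $\mathcal O(P,Q,\mathcal F)$. So a homogeneous basis of the latter algebra spans $\mathcal O''$, and hence is a basis of it. In this basis, the multiplication matrices of the two algebras differ only by terms that do not raise the degree. Conjugate those of $\mathcal O''$ by $\operatorname{diag}(\varepsilon^{-\deg})$ and multiply them by $\varepsilon$. The result is ASD, and as $\varepsilon\to0$ it tends to the multiplication matrices of $\mathcal O(P,Q,\mathcal F)$. ∎

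**Proposition 7** *If the graph is realizable, then $\mathcal A$ satisfies (a).*

*Proof.* Let $h$ be a realization. Take $c_\alpha=c_\beta=0$, and let the lines of $C_v$ pass through $(\omega^{h(v)},0)$. By (4), the lines $k_2$ and the remaining auxiliary lines can be placed so that (C) holds. The two lines of a marked pair have distinct positive horizontal intercepts and slopes of opposite sign. They therefore meet outside both axes.

As a basis of $W_3$, take $\mathbf e_\alpha-\mathbf e_\beta$ together with, for each bundle of type 3, the vector $U_C^\alpha$ or $U_C^\beta$, according to the axis on which its lines meet. Then (6) gives a basis $\mathcal F$ of $K$ consisting of rank-1 matrices whose left and right factors are supported on concurrent lines. Apply Lemma 6 in $x$ and then in $y$. It remains to treat the algebras $\mathcal O(P_p,P_{p'},\mathcal F')$ with $\mathcal F'\subset\mathcal F$.

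Call a factor *long* if its support has more than two elements. A long factor involves an axis, and the other factor of the same matrix is one of the $m_j$. If $\mathcal F'$ has a long left factor, then $P_{p'}$ contains a marked pair. Hence $P_{p'}$ contains no axis, and $\mathcal F'$ has no long right factor.

On at least one side, then, all supports are pairs. Apply Lemma 6 on that side, with lines in general position. In each resulting algebra two of the four variables act as zero, and Lemma 3 applies. So the $\mathbf X_b$ are ASD over $\mathbb R$, and (a) follows from Section 2. ∎

## 5. NON-REALIZABLE GRAPHS: A POLYNOMIAL GAP

### 5.1. Coordinates for a perturbation

Let $\mathcal J$ be any ideal with $S=\mathcal J\oplus B$, and let $\nu:S\to B$ be the remainder modulo $\mathcal J$. Let $\mathbf Y_1,\dots,\mathbf Y_4$ be the multiplication operators on $B\cong S/\mathcal J$.

Denote by $r$ the restriction of $\nu$ to the polynomials in $\mathcal I$ of degree at most $2d+1$. Write $r=\sum_w r_w$, where $r_w$ lowers the total degree by $w$. Put

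$$r_\downarrow=\sum_{w\ge1}r_w,\qquad r_\uparrow=\sum_{w\le0}r_w .$$

The norm of such a sum is defined as the sum of the operator norms of its terms. For $f\in B$,

$$\mathbf Y_1f=\mathbf X_1f+r(x_1f-\mathbf X_1f), \tag{10}$$

and similarly for the other variables. Suppose that $\|r\|$ is below a suitable inverse power of $n$. Then (10) and the contraction property in Section 3.4 show that every monomial $\mu$ of degree at most $2d+1$ satisfies

$$\|\mu(\mathbf Y)\|\lesssim1. \tag{11}$$

For a form $f$ of degree $d+1$ in $x$, let $\sigma(f)$ be the part of $r(f)$ that does not involve $y$. It has degree at most $d$. Let $\sigma_1(f)$ be its part of degree $d$. Define $(n\times n)$ matrices $\mathbf H$ and $\mathbf\Phi$ and numbers $c_i$ by

$$\operatorname{res}\sigma_1(f)=\mathbf H\operatorname{res}f,\qquad \mathbf\Phi=\mathbf\Theta_1\mathbf H\mathbf\Theta_2-\mathbf\Theta_2\mathbf H\mathbf\Theta_1,\qquad c_i=-\Phi_{i,i+1}.$$

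We have $\Phi_{ij}=\ell_i(t_j)H_{ij}$, and the columns of $\mathbf H$ have zero sum. With Lemma 4, this gives

$$\Phi_{ii}=0,\qquad \|\sigma_1\|\lesssim\|\mathbf\Phi\|\lesssim\|\sigma_1\|. \tag{12}$$

Define $c_i'$ in the same way with $x$ and $y$ interchanged. We call $\mathcal J$ *centered* if $c_\alpha=c_\beta=c'_\alpha=c'_\beta=0$.

### 5.2. The main estimate

We now show that the $c_i$ are positions of the lines for which (C) nearly holds. For a non-realizable graph, this forces the whole perturbation to be small.

**Proposition 8** *There is an absolute constant $\gamma_0$ such that, if the graph is not realizable, $\mathcal J$ is centered and $\|r\|\le n^{-\gamma_0}$, then*

$$\|r\|\lesssim\|r_\uparrow\|^{1/2}.$$

*Proof.* Put $\varepsilon=\|r_\uparrow\|$. We write $\approx$ for equality up to an error $\lesssim\varepsilon$. For linear maps, the error is measured in operator norm. The implied exponents do not depend on $\gamma_0$, once it is large enough.

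*Step 1: the variables separate.* Let $\tau$ be a linear map from the forms of degree $d+1$ in $x$ to $N$. For a form $g$ of degree $d$ in $x$, define

$$\partial\tau(g)=\bar z\,\tau(zg)-z\,\tau(\bar zg).$$

We claim that

$$\|\tau\|\le2(d+1)\|\partial\tau\|. \tag{13}$$

Indeed, the polynomials $\tau_j=\tau(z^j\bar z^{d+1-j})$ satisfy $\|\bar z\tau_{j+1}-z\tau_j\|\le\|\partial\tau\|$. Telescoping gives

$$\|\bar z^{d+1}\tau_{d+1}-z^{d+1}\tau_0\|\le(d+1)\|\partial\tau\|.$$

The two terms on the left have no monomial in common. This bounds $\|\tau_0\|$, and then every $\|\tau_j\|$, which proves (13).

On the forms of degree $d+1$ in $x$, write $r_\downarrow=\sigma+\tau$. Every monomial occurring in a value of $\tau$ involves $y$ and has total degree at most $d$. Since $\partial r(g)\in\mathcal J$, we have $\nu\circ(\partial\sigma+\partial\tau)\approx0$.

Let $q=\partial\sigma_1$. Its values are forms of degree $d+1$ in $x$. The values of $\partial\sigma-q$ and of $\partial\tau$ lie in $B$, because $d+1<2d$. Hence

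$$\partial\sigma-q+\partial\tau+(\sigma+\tau)\circ q\approx0 .$$

Separating the terms with and without $y$ gives

$$\partial\tau\approx-\tau\circ q,\qquad \partial\sigma\approx q-\sigma\circ q .$$

Now $\|q\|\le2\|\sigma_1\|\le2n^{-\gamma_0}$. For large $\gamma_0$, (13) therefore yields $\tau\approx0$. On the forms of degree $d+1$ in $x$, we conclude that

$$r\approx\sigma,\qquad \|\sigma\|\lesssim\|\sigma_1\|+\varepsilon. \tag{14}$$

*Step 2: two nearly commuting operators on $K$.* For $b=1,2$, define an operator $M_b$ on the polynomials of degree at most $d$ in $x$: multiply by $x_b$, and replace the part $f$ of degree $d+1$ by $\sigma(f)$. On this subspace of $B$ we have $M_b\approx\mathbf Y_b$, so $M_1M_2\approx M_2M_1$. Extend $M_b$ to $N$ by letting it act on the $x$-factor. By (11) and (14),

$$\nu\circ M_b\approx\mathbf Y_b\circ\nu\quad\text{on }N. \tag{15}$$

For $\kappa\in K$, put $\tilde\kappa=\kappa-r(\kappa)\in\mathcal J$. If $f\in N$ has orthogonal projection $\kappa$ on $K$, then $f=\tilde\kappa+\nu(f)$. Let $T_b\kappa$ be the projection of $M_b\tilde\kappa$ on $K$. By (15),

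$$M_b\tilde\kappa\approx\widetilde{T_b\kappa},\qquad\text{and hence}\qquad T_1T_2\approx T_2T_1. \tag{16}$$

The part of $\tilde\kappa$ of bidegree $(d,d)$ is $\kappa-r_0(\kappa)\approx\kappa$. Let $\kappa'$ be its part of bidegree $(d-1,d)$. In bidegree $(d,d)$, the first relation in (16) reads

$$T_b\kappa\approx(\sigma_1\otimes1)(x_b\kappa)+x_b\kappa'.$$

Apply res in $x$ and in $y$. By (5) and Lemma 4, the relation becomes

$$T_b\kappa\approx\mathbf H\mathbf\Theta_b\kappa+\mathbf\Theta_b\kappa'.$$

Eliminating $\kappa'$ gives $\mathbf\Theta_1T_2\kappa-\mathbf\Theta_2T_1\kappa\approx\mathbf\Phi\kappa$. With $\ell_i(T)=t_{i1}T_2-t_{i2}T_1$, this says that

$$\operatorname{row}_i\big(\ell_i(T)\kappa\big)\approx\operatorname{row}_i(\mathbf\Phi\kappa)\qquad\text{for all }i. \tag{17}$$

*Step 3: condition (C) nearly holds.* In (17), take $\kappa=\delta_l\delta_l^T$ and $i\notin\{l,l+1\}$. The right side is $(\Phi_{il}-\Phi_{i,l+1})\delta_l$, while the left side has the form (7). By Lemma 5, $\Phi_{il}\approx\Phi_{i,l+1}$. Thus $\Phi_{ij}\approx-c_i$ for all $j\ne i$.

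Since $\Phi_{ii}=0$ and the columns of every $\kappa\in K$ have zero sum, the right side of (17) is $\approx c_i\operatorname{row}_i(\kappa)$. Consequently,

$$\phi\circ(\ell_i(T)-c_i)\approx0\quad\text{for every functional $\phi$ read from row }i. \tag{18}$$

If $\phi$ can be read from two different rows $i$ and $i'$, we can solve the two relations (18) to obtain

$$\phi\circ T_b\approx p_b\,\phi,\qquad b=1,2, \tag{19}$$

where $p\in\mathbb C^2$ is the intersection of the lines $\ell_i=c_i$ and $\ell_{i'}=c_{i'}$.

For a bundle $C$ of type $j$, the functional $\phi_C=(u_j)_i$ is the same for all $i\in C$. So (19) holds for $\phi_C$, with some point $p_C$. On the matrix $U_C^\alpha m_j^T$, or $U_C^\beta m_j^T$ if $j=2$, the functional $\phi_C$ equals 1 and the other bundle functionals vanish. Evaluating (18) on this matrix gives

$$\ell_i(p_C)\approx c_i,\qquad i\in C. \tag{20}$$

Because $\mathcal J$ is centered, rows $\alpha$ and $\beta$ give

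$$(u_j)_\alpha\circ T_2\approx0,\qquad (u_j)_\beta\circ T_1\approx0. \tag{21}$$

The sum $-\sum|C|\phi_C$ over the bundles of one type equals $(u_1)_\alpha$ for type 1, $(u_2)_\beta$ for type 2, and $(u_3)_\alpha+(u_3)_\beta$ for type 3. Compose these three identities with $T_2$, $T_1$ and $T_1T_2\approx T_2T_1$, respectively. Using (19) and (21), and evaluating on the same matrices as before, we find

$$p_{C2}\approx0\ \ (\text{type 1}),\qquad p_{C1}\approx0\ \ (\text{type 2}),\qquad p_{C1}\,p_{C2}\approx0\ \ (\text{type 3}). \tag{22}$$

*Step 4: the configuration collapses.* Write $\sim$ for equality up to an error $\lesssim\sqrt\varepsilon$. By (22), one coordinate of $p_C$ is $\sim0$ for each bundle of type 3. Together with (20), this shows that (4) holds with $\sim$ in place of equality. Putting $\xi_v=p_{C_v1}$, we obtain a sign for each edge such that

$$\xi_{v'}\sim\omega^{\pm a(vv')}\,\xi_v .$$

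If these signed lengths had zero sum around every cycle, they would be the increments of a realization. So some cycle has a nonzero integer sum $s$, with $|s|\le n$. As $\omega^n\le2$, the errors grow only polynomially along a path. For a vertex $v$ on that cycle we therefore have $(\omega^s-1)\xi_v\sim0$, where $|\omega^s-1|\ge n^{-4}/2$.

Hence $\xi_v\sim0$ for this vertex and, by connectedness, for all vertices. By (4), $c_i\sim0$ for all lines of edges. Then (20) gives $p_C\sim0$ for all bundles, and finally $c_i\sim0$ for all $i$.

*Step 5: the perturbation is small.* We now have $\mathbf\Phi\sim0$. By (12) and (14), $\sigma\sim0$.

By (19), $\phi\circ T_b\sim0$ when $\phi$ is some $\lambda_i$, some $\phi_C$, or an entry of some $u'_j$. This covers all coefficients in (6) except $(u_3)_\alpha$ and $(u_3)_\beta$. Their sum is a combination of the $\phi_C$, so (21) covers these two as well. Thus $T_b\sim0$, and (16) gives $M_b\tilde\kappa\sim0$.

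Since $\sigma\sim0$, the operator $M_1+\mathrm iM_2$ is $\sim$ multiplication by $z$ followed by truncation. The latter preserves the norm of the part of $x$-degree below $d$ and kills the rest. So this part of $\tilde\kappa$ is $\sim0$.

The construction is symmetric in $x$ and $y$, so the same conclusions hold in $y$. We have shown that $r\sim0$ on $K$, and on the forms of degree $d+1$ in $x$ or in $y$. Every monomial outside $N$ is a product $\mu g$ of monomials, with $g$ such a form, and $r(\mu g)=\mu(\mathbf Y)r(g)$. By (11), $r\sim0$ on its whole domain. ∎

### 5.3. The distance to the rank-$R$ tensors

**Proposition 9** *There is an absolute constant $\gamma_1$ such that, if the graph is not realizable, no simultaneously diagonalizable complex quadruple lies within distance $n^{-\gamma_1}$ of $\mathbf X=(\mathbf X_1,\dots,\mathbf X_4)$.*

*Proof.* Let $\mathbf Z$ be a commuting quadruple whose distance $\eta$ to $\mathbf X$ is below a sufficiently small inverse power of $n$. For $f\in B$ we have $f(\mathbf X)1=f$, and for $f\in\mathcal I$ we have $f(\mathbf X)=0$. By the contraction property, monomials of degree at most $2d+1$ in $\mathbf Z$ depend on $\mathbf Z$ with Lipschitz constant $\lesssim1$. The map $f\mapsto f(\mathbf Z)1$ is therefore close to the identity on $B$.

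It follows that $\mathcal J=\{f:f(\mathbf Z)1=0\}$ is an ideal with $S=\mathcal J\oplus B$, and that $\mathbf Z$ is similar to the corresponding tuple $\mathbf Y$. The map $r$ depends on $\mathbf Z$ with Lipschitz constant $\lesssim1$, and it vanishes at $\mathbf Z=\mathbf X$.

We first center the ideal. For small $s\in\mathbb C^4$, write $\mathbf Z+s$ for the tuple $(\mathbf Z_b+s_b\mathbf I)$, and let $\Psi(s)$ be its value of $(c_\beta,c_\alpha,c'_\beta,c'_\alpha)$. For the tuple $\mathbf X+s$, we have $\sigma(f)=f(x)-f(x_1-s_1,x_2-s_2)$. So $\sigma_1$ is differentiation in the direction $(s_1,s_2)$. Applying this to $g_j$ gives

$$H_{ij}=\ell_i(s_1,s_2)/\ell_j(t_i)\quad(i\ne j),\qquad\text{whence}\qquad c_i=\ell_i(s_1,s_2).$$

Thus $\Psi(s)=s$ if $\mathbf Z=\mathbf X$, and $\|\Psi(s)-s\|\lesssim\eta$ in general. By Brouwer's theorem, $s\mapsto s-\Psi(s)$ has a fixed point with $\|s\|\lesssim\eta$. Replacing $\mathbf Z$ by $\mathbf Z+s$ does not affect diagonalizability. We may therefore assume that $\mathcal J$ is centered and $\|r\|\lesssim\eta$.

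Suppose that $r_\downarrow\ne0$. For $\rho\ge1$, substitute $(x/\rho,y/\rho)$ for $(x,y)$ in $\mathcal J$. The new ideal is again complementary to $B$, and each $r_w$ is replaced by $\rho^wr_w$. In particular, the ideal remains centered and $\|r_\uparrow\|$ does not increase. Choose $\rho$ so that $\|r_\downarrow\|=n^{-\gamma_0}/2$. Proposition 8 gives $n^{-\gamma_0}\lesssim\sqrt\eta$. This is false when $\eta\le n^{-\gamma_1}$ and $\gamma_1$ is large.

Hence $r_\downarrow=0$. By (10), each $\mathbf Y_b$ strictly raises degrees, so each $\mathbf Z_b$ is nilpotent. If they were diagonalizable, they would all vanish. This is impossible, since $1$ is a cyclic vector and $R>1$. ∎

*Proof of Theorem 1.* The tensor of Section 3 has the required form and is computed in time polynomial in the unary size of the graph. If the graph is realizable, Proposition 7 gives (a). Otherwise, by (2), a tensor of rank at most $R$ at distance $\eta\le1/2$ from $\mathcal A$ yields a simultaneously diagonalizable quadruple at distance $O(\eta)$ from $\mathbf X$. Proposition 9 and $n\le R$ give (b). The result now follows from Saxe's theorem. ∎

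*Proof of Corollary 2.* For item 1, run the algorithm with $\varepsilon=R^{-\gamma}/2$ and evaluate the residual of its output. This distinguishes (a) from (b). Item 2 follows from Section 2. For item 3, note that $S/\mathcal I$ is smoothable exactly when its multiplication matrices are ASD over $\mathbb C$. Indeed, having a cyclic vector is an open condition, and the simultaneously diagonalizable tuples with a cyclic vector are the multiplication matrices of sets of $R$ distinct points. ∎

## 6. CONCLUSION

Unless P = NP, no polynomial-time algorithm for Case 1 can guarantee a near-optimal fit independently of the conditioning of the factors. This holds for five slices and at inverse-polynomial accuracy. Our slices commute and are triangular from the outset, so the difficulty lies in passing from a simultaneous Schur form to the parallel factors. The result is a worst-case statement. It does not affect exact Case 1 data or guarantees that assume well-conditioned factors, and we have not optimized $\gamma$.

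When the first slice is invertible, zero residual can be recognized in polynomial time for at most three slices, and is NP-hard to recognize for five or more. We have not settled the case of four slices, that is, of three commuting matrices. Commuting triples that are not ASD exist by a dimension count [21], but describing a non-smoothable component in three variables is listed as an open problem in [22, Problem VII].
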